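# A Short Proof of Lock-in for Competing Technologies with Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we give a short proof of the main result of Agliardi (1991): an optimising Bayesian decision-maker, choosing between two technologies with bounded increasing returns, settles with positive probability on the less dispersed one, even if it is inferior. We keep the two provisos in her footnotes, namely that this technology is tried with positive probability and that its low payoff has the higher limit. Neither can be dropped. The proof covers every discount factor in (0,1), all true success probabilities in (0,1), and every prior density bounded above and away from zero, with correlation allowed. It uses no continuity of the value function, random walk estimate or allocation index.

## 1. INTRODUCTION

This paper concerns the choice between two technologies, A and B, whose merits are unknown and whose payoffs improve with use. The question is whether a far-sighted adopter can abandon one of them for good.

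Arthur (1989) obtained lock-in from increasing returns. Rothschild (1974) obtained it from learning in a two-armed bandit with fixed payoffs. Agliardi (1991) and Cowan (1991) combined the two mechanisms. Agliardi's central result, her Proposition 2, says that an optimal strategy chooses, with positive probability, B infinitely often and A only finitely often. Her proof follows Rothschild's. She shows by value iteration that the value function is continuous, finds by compactness a region in which B is preferred, and refers to Rothschild for the argument that the process can remain there.

Later work on incomplete learning includes Banks and Sundaram (1992) and the short proof of Brezzi and Lai (2000). These treat fixed payoffs and use the Gittins index, which requires independent arms. Banihashem et al. (2023) handle correlated priors by martingales, for myopic agents. Banihashem, Collina and Slivkins (2026) treat agents with finite horizons and independent Beta priors. Agliardi's model has correlated beliefs, changing payoffs and an infinite horizon together.

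Our proof rests on two comparisons, each of which skips a single adoption. Skipping an adoption of A shows that A is given up after enough failures, provided that B is experienced. Skipping the last adoption of B shows that B can become experienced if it is tried at all. The second point is not addressed in the original argument, and it is needed because under increasing returns the favourable region might never be reached.

The conclusions are somewhat stronger than the original ones. No restriction on the discount factor or on the quality of B's record is required, and lock-in becomes certain after a suitable finite history. The idea of eliminating A by a run of failures is Rothschild's, and imitating one strategy by another is a standard device (see Berry and Fristedt, 1985). We exploit the gap between the two low payoffs, which Agliardi's model has and Rothschild's does not, so we do not claim a new proof of his theorem.

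Section 2 sets out the model and one lemma. Section 3 proves the result. Section 4 discusses inefficiency and shows that it fails without the two provisos. Section 5 concludes.

## 2. THE MODEL

One technology is adopted in each period. If technology $i\in\{A,B\}$ has been adopted $n$ times before, it pays $H_i(n)$ with probability $\Pi_i$ and $L_i(n)$ otherwise. Given $\Pi=(\Pi_A,\Pi_B)$, the draws are independent. The decision-maker has a prior density $g$ for $\Pi$ on $[0,1]^2$ and a discount factor $\delta\in(0,1)$.

**Assumption 1.** The functions $H_i$ and $L_i$ are non-decreasing.

**Assumption 2.** $H_A(n)>H_B(n)>L_B(n)>L_A(n)$ for every $n$.

**Assumption 3.** The limits $\bar H_i,\bar L_i$ as $n\to\infty$ are finite, and $\bar L_B>\bar L_A$.

**Assumption 4.** $\kappa=\sup g/\inf g$ is finite.

The inequality in Assumption 3 is the one Agliardi invokes in her footnote 5. We list it because Assumption 2 gives only $\bar L_B\ge\bar L_A$. Assumption 4 holds for every continuous positive density on the square. It stands in for her continuity requirement on posterior means (see Remark 1). After an affine change of units, all payoffs lie in $[0,1]$.

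### 2.1. PRELIMINARIES

A state $s$ records, for each technology, the number $n_i$ of adoptions and the number $n_i^H$ of high payoffs. Agliardi's statistics are
$$r_i=\frac1{n_i+1},\qquad m_i=\frac{n_i^H}{n_i+1}.$$
Let $h_i(s)$ and $l_i(s)$ be the states following a high and a low payoff from $i$. Let $\mu_s$ be the posterior and $\lambda_i(s)$ the posterior mean of $\Pi_i$.

Under the uniform prior, $\lambda_i=(n_i^H+1)/(n_i+2)$. Replacing the uniform density by $g$ changes this ratio of integrals by a factor between $1/\kappa$ and $\kappa$. (The same class of priors is handled by such a comparison in Fudenberg and He, 2026.) Hence
$$\lambda_A(s)\le\kappa\,(m_A+r_A).\tag{1}$$

The improvement still available to A is measured by
$$e(n)=\max\{\bar H_A-H_A(n),\ \bar L_A-L_A(n)\},$$
which tends to $0$.

### 2.2. OPTIMAL CHOICE

A *plan* $\sigma$ selects technologies, possibly at random, as a function of the choices and high or low outcomes observed since the plan began. Let $u_\sigma(s,\Pi)\in[0,1]$ be $(1-\delta)$ times its expected discounted payoff when it begins at $s$ and the parameter is $\Pi$. Put
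$$W(s)=\sup_\sigma\int u_\sigma(s,\Pi)\,d\mu_s,$$
and let $V_i(s)$ be the same supremum over plans that begin with $i$. Then $W=\max\{V_A,V_B\}$, and conditioning on the first outcome gives
$$V_i(s)=(1-\delta)R_i(s)+\delta\big[\lambda_iW(h_i(s))+(1-\lambda_i)W(l_i(s))\big],\tag{2}$$
where $R_i(s)=\lambda_iH_i(n_i)+(1-\lambda_i)L_i(n_i)$ is the expected current payoff.

An *optimal strategy* is a plan that attains $W$ at the initial state. Under a given strategy, a finite history ending in state $s$ has probability
$$c\prod_{i=A,B}\Pi_i^{\,n_i^H}(1-\Pi_i)^{\,n_i-n_i^H},\tag{3}$$
where $c\ge0$ does not depend on $\Pi$. Call the history *reachable* if $c>0$. It then has positive probability under the prior and under every $\Pi\in(0,1)^2$. An optimal strategy continues optimally after each reachable history, since otherwise it could be improved.

**Lemma.** *If $V_A(s)\ge V_B(s)$, then*
$$(1-\delta)\big(W(s)-\bar L_A\big)\le\lambda_A(s)+e(n_A).$$

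*Proof.* Write $\lambda=\lambda_A(s)$, $e=e(n_A)$ and $s'=l_A(s)$.

Given $\Pi$, a plan generates the same law of choices and outcomes from $s$ as from $s'$. The only difference is that from $s'$ the payoffs of A are one adoption further advanced. Thus $u_\sigma(s',\Pi)\le u_\sigma(s,\Pi)+e$.

By Bayes's rule, $(1-\lambda)\,d\mu_{s'}=(1-\Pi_A)\,d\mu_s\le d\mu_s$. Since payoffs are non-negative, integrating and taking the supremum over $\sigma$ gives
$$(1-\lambda)W(s')\le W(s)+e.$$

Substitute this in (2), using $R_A(s)\le\lambda+\bar L_A$ and $W(h_A(s))\le1$:
$$W(s)=V_A(s)\le(1-\delta)(\lambda+\bar L_A)+\delta\lambda+\delta\big(W(s)+e\big).$$
Rearranging proves the claim. ∎

## 3. WHEN DOES B TAKE THE WHOLE MARKET?

Let $k$ be the least integer $n\ge0$ with $L_B(n)>\bar L_A$. It exists by Assumption 3. We first show that an experienced B is preferred to an A with a poor record.

**PROPOSITION 1.** *Under Assumptions 1–4, for every $\bar\delta<1$ there is $\varepsilon>0$ such that $V_B(s)>V_A(s)$ whenever*
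$$m_A+r_A<\varepsilon,\qquad n_B\ge k,\qquad 0<\delta\le\bar\delta.$$

*Proof.* Choosing B forever gives $W(s)\ge L_B(k)$. So if $V_A(s)\ge V_B(s)$, the Lemma yields
$$\lambda_A(s)+e(n_A)\ge(1-\bar\delta)\big(L_B(k)-\bar L_A\big)>0.\tag{4}$$
If $m_A+r_A<\varepsilon$, then $\lambda_A(s)<\kappa\varepsilon$ by (1), and $n_A+1>1/\varepsilon$. For small enough $\varepsilon$ this contradicts (4). ∎

This contains Agliardi's Proposition 1, in which $n_B\ge k$ appears as the requirement of footnote 5 that $r_B$ be small. Her lower bound on $m_B$ has disappeared, so there is no need to control the fluctuations of B's record.

Her footnote 4 supposes that both technologies are used with positive probability. We need this only for B, for which it is plainly necessary.

**PROPOSITION 2.** *Let Assumptions 1–4 hold, let $0<\delta<1$, and let the true parameter be any $\Pi\in(0,1)^2$. Consider any optimal strategy that adopts B at least once with positive probability. Then there is a finite history of positive probability after which B is chosen in every period, whatever the outcomes. In particular, with positive probability B is chosen infinitely often and A only finitely often.*

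*Proof.*

STEP 1. *Some reachable history has $n_B\ge k$.*

Suppose not. Then $n_B$ has a maximum $N$ over reachable histories, with $1\le N<k$. Take a reachable history with $n_B=N-1$ after which B is chosen next with positive probability, and let $s$ be its state. By maximality, only A is used after that choice, whatever the outcomes. So the plan "B once, then A forever" is optimal at $s$.

This plan ignores all observations, and adopting B does not alter the payoffs of A. Its value is therefore $(1-\delta)R_B(s)+\delta F$, where $F\le W(s)$ is the value of "A forever" at $s$. It follows that
$$W(s)\le R_B(s).$$

On the other hand, the plan "B forever" has expected payoff
$$\lambda_B(s)H_B(N-1+t)+(1-\lambda_B(s))L_B(N-1+t)$$
in period $t\ge0$. This is always at least $R_B(s)$. It is strictly larger for large $t$, because $\lambda_B(s)<1$ and $L_B(N-1)\le\bar L_A<\bar L_B$. Hence $W(s)>R_B(s)$, a contradiction.

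STEP 2. *Such a history can be extended to one after which A is never chosen.*

Consider its reachable extensions in which every further adoption of A pays low, including the history itself. On these, $n_B\ge k$ and $n_A^H$ is constant. By Proposition 1 with $\bar\delta=\delta$, technology A is not chosen once $m_A+r_A=(n_A^H+1)/(n_A+1)$ is below $\varepsilon$. Thus $n_A$ is bounded on these extensions, and we may take one on which it is largest.

If A could be chosen again after that history, the first such choice followed by a low payoff would give an extension with larger $n_A$. So B is chosen forever. By (3), the history has positive probability. ∎

**Remark 1.** Assumption 4 was used only to ensure that $\lambda_A\to0$ as $m_A+r_A\to0$, uniformly in B's record. Both propositions therefore hold for every positive density with this property. It is implied by the continuous extension of $\lambda_A$ to $[0,1]^4$ on which Agliardi's Section 2.1 relies.

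For an arbitrary positive density, lock-in to B still has positive probability *under the prior*. Step 1 and inequality (4) do not use Assumption 4. On the event that A is chosen infinitely often, $e(n_A)\to0$, and $\lambda_A\to\Pi_A$ almost surely by the law of large numbers and martingale convergence. Hence A is almost surely abandoned on the event that the history of Step 1 occurs and $\Pi_A$ is below the right side of (4). That event has positive prior probability.

**Remark 2.** The hypothesis that B is tried holds automatically if
$$(1-\delta)\sum_{t\ge0}\delta^tL_B(t)>\bar L_A.\tag{5}$$
Indeed, if B were never tried, A would be optimal after any number $n$ of failures. The Lemma and (1) would then give $W\le\bar L_A+o(1)$ as $n\to\infty$, whereas "B forever" secures the left side of (5). Condition (5) holds for every $\delta$ if $L_B(0)>\bar L_A$. By Assumption 3, it always holds for $\delta$ close enough to $1$.

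## 4. LOCK-IN TO AN INFERIOR TECHNOLOGY

Proposition 2 imposes no relation between $\Pi_A$ and $\Pi_B$. It therefore applies when A has the higher true expected payoff at every level of experience, in which case the market settles on the inferior technology.

Two examples show that the provisos we have taken from Agliardi's footnotes cannot be dropped. Payoffs in the examples are not normalised. We use the fact that the continuation terms in square brackets in (2) differ between A and B by at most the range of the payoffs.

**Example 1 (B may never be tried).** Take the uniform prior and $\delta<1/13$. Let $(H_A,H_B,L_B,L_A)$ equal $(9,2,1,0)$ for $n\le1$ and $(12,5,4,3)$ for $n\ge2$. Assumptions 1–4 hold.

We have $R_A\ge3$ in every state, while $R_B\le2$ when $n_B\le1$. In those states,
$$V_A-V_B\ge(1-\delta)-12\delta>0.$$
So B is never adopted. A prior with full support thus does not ensure that B is tried. The states with $n_B=1$ and $m_B=1/2$ also show that Proposition 1 needs a lower bound on $n_B$.

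**Example 2 (the low payoffs may not have equal limits).** Take $g=\tfrac45(1+\Pi_A\Pi_B)$, so that $\kappa=2$. Let $\delta=1/200$, $\eta=1/100$, and
$$H_A(n)=5,\qquad H_B(n)=-\frac{\eta}{n+1},\qquad L_B(n)=-\frac{2\eta}{n+1},$$
$$L_A(0)=-6,\qquad L_A(n)=-\frac{3\eta}{n+1}\quad(n\ge1).$$
All the assumptions hold except that $\bar L_A=\bar L_B$. Also $-0.02\le R_B<0$ in every state.

While $n_A=0$, direct integration gives
$$R_A=\frac{4\beta-3}{6+3\beta},\qquad \beta=\frac{n_B^H+1}{n_B+2}.$$
A difference of $0.06$ in expected current payoffs decides the choice, since $0.06(1-\delta)>11\delta$. Initially $R_A=-2/15$, so B is tried. Now let $\Pi_B=0.9$. On paths where A is never adopted, $\beta\to0.9$ almost surely, and so $R_A\to2/29>0.06$. Hence A is almost surely adopted at some time.

Once $n_A\ge1$, we have $\lambda_A\ge1/(2n_A+4)$, and so $R_A>0$. The value $F(s)$ of "A forever" is then positive. A single deviation to B yields $(1-\delta)R_B(s)+\delta F(s)<F(s)$. By the one-step deviation principle for bounded discounted problems, "A forever" is the only optimal continuation. Both technologies are used, but lock-in to B has probability zero.

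Agliardi's Proposition 3 adds an informal comparative statement, that stronger learning effects make a wrong lock-in more likely. We neither use nor claim it, and Example 1 shows that it needs qualification. With $\Pi_A=\Pi_B=1/2$ and constant payoffs $(9,2,1,0)$, lock-in to the inferior technology B has positive probability by Proposition 2 and Remark 2. Giving both technologies the learning gain of Example 1 leaves A superior and reduces that probability to zero.

## 5. CONCLUSION

Under Assumptions 1–4, and for true probabilities in $(0,1)$, an optimal strategy locks in to B with positive probability exactly when it tries B with positive probability. Increasing returns make it irrational to plan on abandoning B before its low payoff has overtaken the limiting low payoff of A. From then on, a finite run of failures by A settles the matter. This holds however patient the decision-maker is, and whether or not beliefs about the two technologies are correlated.
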